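# Sign-Agreement Experience Replay: Regret Minimization without Relaxation

Claude

*Autonomous unpublished manuscript*

## Abstract

Prioritized replay decides how much each stored transition counts in a Bellman update. Liu et al. (2021) proposed choosing these weights to minimize policy regret. They derived a formula for a relaxed problem, with an error term and no regret guarantee. We study the problem without relaxation. For linear classes, we obtain an exact optimality condition in terms of the sign of the Bellman error. We then give an explicit sign rule for any closed convex class. Suppose the class contains $Q^*$, the weights lie in $[1,\kappa]$, and the concentrability coefficient is $C$. From any initialization, the greedy policy after $K$ updates has regret $O((\gamma\Lambda)^K)$, where $\Lambda=\frac12\big(1+\sqrt{1+(C-1)/\kappa}\big)$. For $C\ge3$, no weights have a better worst-case exponent, and convergence can be guaranteed exactly when $\kappa>\gamma^2(C-1)/(4(1-\gamma))$. Like the earlier formula, the rule involves $Q^*$. In finite MDPs, a second rule attains the same exponent using only past Bellman targets.

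## 1 Introduction

Off-policy reinforcement learning fits a Q function to Bellman targets on transitions from a replay buffer [2]. With function approximation, the fit depends on how the transitions are weighted. Common criteria are the size of the TD error [3], the accuracy of the target [4], and closeness to the current policy [5]. Liu et al. [1] asked which weights minimize the regret of the updated policy. Their main theorem gives a product of these criteria as the solution of a relaxed problem, up to an error controlled by the probability of revisiting a state.

We first show that the relaxation can lose almost everything. In an MDP where that error term is zero, the formula makes the iteration diverge and incurs over 99% of the largest possible regret. Uniform replay incurs less than 0.05%.

We then return to the original objective, with a bound $\kappa$ on the ratio between weights. Letting $\kappa\to\infty$ recovers the problem of [1]. For linear classes, an optimal weight is largest where the Bellman error has the sign of a projected advantage, and smallest where the signs are opposite (Theorem 1).

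Our main result replaces the projected advantage by the direction toward $Q^*$. The resulting rule is computed by a strongly convex program and has a global regret bound on every closed convex class (Theorem 2). It needs no Bellman completeness, action gap or warm start. In finite MDPs, knowledge of $Q^*$ can be removed without changing the exponent (Theorem 3). A lower bound shows that this exponent is optimal, even among weight sequences chosen with full knowledge of the MDP (Theorem 4).

As in the main theorem of [1], Bellman targets and expectations are exact. We make no finite-sample or empirical claims.

## 2 Background

### 2.1 Preliminaries

Consider an MDP $(\mathcal S,\mathcal A,T,r,\gamma,\rho_0)$ with a standard Borel state space, finitely many actions, bounded rewards and $\gamma\in(0,1)$. The available actions may depend measurably on the state. A policy $\pi$ has return $\eta(\pi)$, advantage $A^\pi$ and normalized discounted occupancy $d^\pi$. Its regret is $\mathrm{Regret}(\pi)=\eta(\pi^*)-\eta(\pi)$. The optimal Q function $Q^*$ is the fixed point of
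$$\mathcal B^*Q(s,a)=r(s,a)+\gamma\,\mathbb E_{s'\sim T(\cdot|s,a)}\max_{a'}Q(s',a').$$
The policy of an iterate $Q_k$ is $\pi_k(a|s)\propto\exp(\beta Q_k(s,a))$, with $\beta\in(0,\infty]$. Liu et al. use $\beta=1$, and $\beta=\infty$ denotes a greedy policy.

Let $\mu$ be the replay distribution and write $\|f\|_\nu^2=\int f^2\,d\nu$. The class $\mathcal Q\subseteq L^2(\mu)$ is nonempty, closed and convex, and $Q_0\in\mathcal Q$. The weighted fit of a target $y$ is
$$\Pi_wy=\arg\min_{Q\in\mathcal Q}\mathbb E_\mu[w(Q-y)^2].$$
Rescaling $w$ does not change the fit, so we drop the normalization $\mathbb E_\mu w=1$. For $1\le\kappa<\infty$, let $\mathcal W_\kappa=\{w:1\le w\le\kappa\}$. For these weights, $\Pi_wy$ is the unique $Q\in\mathcal Q$ with
$$\mathbb E_\mu[w(Q-y)(Q'-Q)]\ge0\quad\text{for all }Q'\in\mathcal Q.\tag{1}$$
The notation $\mathcal W_\infty$ allows every integrable $w\ge0$ for which the fit exists and is unique.

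The regret minimization problem is
$$\min_{w_k\in\mathcal W_\kappa}\ \mathrm{Regret}(\pi_k)\qquad\text{s.t.}\quad Q_k=\Pi_{w_k}\mathcal B^*Q_{k-1}.\tag{2}$$
For $\kappa=\infty$ and $\beta=1$, this is Problem (1) of [1]. Its $K$-step version chooses $w_1,\dots,w_K$ to minimize $\mathrm{Regret}(\pi_K)$.

### 2.2 Related Work

Several methods derive replay weights from an objective. DisCor [4] relaxes the error $|Q_k-Q^*|$. ReMERN and ReMERT [1] relax the regret, and MAC-PO [6] extends that derivation to multiple agents. ROER [7] uses the dual of a regularized return. ReaPER [8] calls a target reliable when it moves the estimate toward $Q^*$, and estimates reliability from later TD errors. The intuition behind our rule is thus present in [4, 8]. Our contribution is the exact rule and its matching bounds.

Other work concerns stability. Fitted value iteration can diverge even when the class contains the true value function [9]. Standard guarantees therefore assume approximate Bellman completeness as well as concentrability [10, 11]. Kolter [12] and POP-QL [13] change the sampling distribution to enforce a contraction condition, and occupancy weights stabilize policy evaluation [5, 14].

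The closest guarantee for control that we know is due to van der Laan and Kallus [15]. Their occupancy-weighted soft iteration contracts locally, with a stated factor above $\sqrt\gamma$, and annealing makes the convergence global. They assume a compact class with an interpolation inequality, and an action-gap condition to reach the unregularized optimum. Our bound needs none of these conditions, and its factor tends to $\gamma$ as $\kappa$ grows. On the other hand, they prove finite-sample bounds with estimated weights, while we work with exact targets and assume coverage of all policies.

We also use several known ideas. Differentiating a fit with respect to its weights is standard [4, 16], and bilevel reweighting can produce very sparse weights [17]. Two-valued weights determined by a sign appear in asymmetric least squares [18]. Counting prediction mistakes by dimension is familiar from online learning [19]. Our hard instances adapt the two-state example of [9].

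## 3 Optimal Prioritization via Sign Agreement

### 3.1 Revisiting the Relaxed Solution

For discrete actions, Theorem 1 of [1] prescribes
$$w_k\propto\frac{d^{\pi_k}}{\mu}\,(2-\pi_k)\,e^{-|Q_k-Q^*|}\,|Q_k-\mathcal B^*Q_{k-1}|,\tag{3}$$
up to a relative error bounded by the discounted probability of returning to a state.

**Proposition 1.** *There is an MDP in which every return probability is zero and every regret lies in $[0,100]$, together with a replay distribution and a one-dimensional linear class containing $Q^*$, such that the following holds for $Q_0=0$ and $\beta=1$.*

1. *Sequences satisfying (3) exist. Each diverges and has $\mathrm{Regret}(\pi_k)>99$ for all $k\ge1$.*
2. *Uniform replay converges to $Q^*$ and has $\mathrm{Regret}(\pi_k)<0.05$ for all $k\ge1$.*

The proof is in Appendix D. The factor $e^{-|Q_k-Q^*|}$ removes weight from the pairs where the fit overshoots most, so the overshoot grows. In [1, Appendix A], this factor comes from treating $-\log\mathbb E e^{-X}$ as an upper bound on $\mathbb EX$. Jensen's inequality makes it a lower bound.

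### 3.2 Regret Minimization without Relaxation

We now keep the objective of (2) unchanged. Let $\delta_k=\mathcal B^*Q_{k-1}-Q_k$ be the signed hindsight Bellman error.

**Theorem 1.** *Let $\mathcal Q=\{\phi^\top\theta:\theta\in\mathbb R^d\}$, with $\phi$ bounded and $\mathbb E_\mu[\phi\phi^\top]\succ0$. Let $Q_{k-1}\in\mathcal Q$ and $\beta<\infty$. For every finite $\kappa$, problem (2) has a solution. Every solution satisfies, $\mu$-almost everywhere,*
$$w_k=\begin{cases}\kappa&\text{if }G_k\delta_k>0,\\ 1&\text{if }G_k\delta_k<0,\end{cases}\qquad G_k=\phi^\top\,\mathbb E_\mu[w_k\phi\phi^\top]^{-1}\,\mathbb E_{d^{\pi_k}}[A^{\pi_k}\phi].\tag{4}$$
*As $\kappa\to\infty$, the optimal value decreases to the infimum over $\mathcal W_\infty$.*

The proof is in Appendix A. Condition (4) differs from (3) in three ways.

- **The sign of the Bellman error matters.** A pair has high priority when moving toward its target raises the return.
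- **On-policiness acts through the advantage.** When $d^{\pi_k}/\mu$ is bounded, $G_k$ is the weighted fit of $A^{\pi_k}d^{\pi_k}/(w_k\mu)$.
- **There is no recurrence error.** The change in the state distribution is accounted for exactly.

Like (3), condition (4) is implicit. It is a necessary condition, and it imposes nothing if $Q_k$ is already a stationary point of the return over $\mathcal Q$. We next give a rule of the same form that has a unique fit and a regret guarantee.

### 3.3 Sign-Agreement Experience Replay Using an Anchor (SAERA)

We replace $G_k$ by the direction toward a function $H\in\mathcal Q$, called the *anchor*. The intended anchor is $Q^*$, or an approximation to it in $\mathcal Q$.

**Definition 1 (Sign Agreement).** A weight $w\in\mathcal W_\kappa$ is a *sign-agreement weight* for $(H,y)$ if its fit $Q=\Pi_wy$ satisfies, almost everywhere,
$$w=\kappa\ \text{ where }(H-Q)(y-Q)>0,\qquad w=1\ \text{ where }(H-Q)(y-Q)<0.\tag{5}$$

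At iteration $k$, SAERA uses such a weight for an anchor $H_k$ and the target $y=\mathcal B^*Q_{k-1}$. Its regret bound uses the usual concentrability condition [10, 11].

**Assumption 1.** Let $\nu P^\pi$ be the law of the next state-action pair when the current pair has law $\nu$ and the next action follows $\pi$. Let $\mathcal D$ be the smallest set that contains $\mu$ and every initial law $\rho_0\otimes\pi$, and is closed under every map $\nu\mapsto\nu P^\pi$. We assume $\nu\le C\mu$ for all $\nu\in\mathcal D$.

Define
$$\|f\|_{\mathcal D}=\sup_{\nu\in\mathcal D}\|f\|_\nu,\qquad\Lambda=\frac{1+\sqrt{1+(C-1)/\kappa}}2.$$
Note that $\|f\|_\mu\le\|f\|_{\mathcal D}\le\min\{\|f\|_\infty,\sqrt C\|f\|_\mu\}$.

**Theorem 2.** *Let $\kappa<\infty$, $H\in\mathcal Q$ and $y\in L^2(\mu)$.*

*(a) A sign-agreement weight exists. All such weights have the same fit $\mathsf S(H,y)$, which is the unique minimizer over $\mathcal Q$ of the strongly convex functional*
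$$F(Q)=\mathbb E_\mu\Big[\frac\kappa2(Q-y)^2-\frac{\kappa-1}2(\overline Q-y)^2\Big].\tag{6}$$
*Here $\overline Q$ is $Q$ clipped pointwise to the interval between $H$ and $y$.*

*(b) If $\mathcal Q$ is affine and $Q=\mathsf S(H,y)$, then every $v\in\mathcal W_\kappa$ satisfies*
$$\|Q-H\|_{v\mu}^2\le\|\Pi_vy-H\|_{v\mu}^2-\|\Pi_vy-Q\|_{v\mu}^2.\tag{7}$$

*(c) Under Assumption 1, run SAERA with anchors $H_k\in\mathcal Q$. Put $e_k=\|Q_k-Q^*\|_{\mathcal D}$ and $\varepsilon_k=\|H_k-Q^*\|_{\mathcal D}$. Then*
$$e_k\le\Lambda(\gamma e_{k-1}+\varepsilon_k),\qquad e_k^2\le(1+C/\kappa)(\gamma^2e_{k-1}^2+\varepsilon_k^2),\tag{8}$$
*and $\mathrm{Regret}(\pi_k)\le(2e_k+\beta^{-1}\log|\mathcal A|)/(1-\gamma)$. In particular, if $Q^*\in\mathcal Q$ and $H_k=Q^*$, then*
$$\mathrm{Regret}(\pi_K)\le\frac{2(\gamma\Lambda)^K\|Q_0-Q^*\|_{\mathcal D}+\beta^{-1}\log|\mathcal A|}{1-\gamma}.\tag{9}$$

The proof is in Appendix B. Part (b) is an optimality statement for each instance. With $H=Q^*$, the SAERA update is at least as accurate as the update from any other weight in $\mathcal W_\kappa$, *measured under that other weight's own sampling distribution*. This includes on-policy weights, TD-error priorities and (3), each clipped to $[1,\kappa]$.

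Part (c) also covers classes that do not contain $Q^*$. Suppose $\varepsilon_k\le\varepsilon$ and $\kappa\ge C/(1-\gamma)$. Since $\gamma(2-\gamma)\le1$, (8) gives $e_k^2\le\gamma e_{k-1}^2+2\varepsilon^2$. Hence
$$e_K\le\gamma^{K/2}e_0+\varepsilon\sqrt{2/(1-\gamma)}.$$
Only the error in approximating $Q^*$ appears. The intermediate targets need not be close to $\mathcal Q$.

### 3.4 Sign-Agreement Experience Replay Using Past Targets (SAERT)

Both (3) and the anchor in (9) involve $Q^*$. We now remove this dependence for finite MDPs with $Q^*\in\mathcal Q$. The new rule knows $\gamma,\mu,\mathcal Q,C$ and $\kappa$. It observes only the targets $y_k=\mathcal B^*Q_{k-1}$, or equivalently the expected TD errors of its own iterates.

**Definition 2 (Candidate Model).** A *candidate* is an MDP with the given states, actions and discount factor that satisfies Assumption 1 and whose optimal Q function lies in $\mathcal Q$. It is *consistent at iteration $k$* if its Bellman operator maps $Q_{j-1}$ to $y_j$ for all $j\le k$.

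At iteration $k$, SAERT does the following.

1. Observe $y_k$.
2. If $k=1$ or the current candidate is no longer consistent, choose any consistent candidate.
3. Let $H_k$ be the candidate's optimal Q function, and fit $y_k$ with a sign-agreement weight for $(H_k,y_k)$.

Step 2 is always possible, because the true MDP is a consistent candidate. The candidate affects only the weights.

**Theorem 3.** *Suppose $\mathcal S$ is finite, $\mu_{\min}=\min_{s,a}\mu(s,a)>0$, $Q^*\in\mathcal Q$, and Assumption 1 holds. For finite $\kappa$ and every $K$, SAERT satisfies*
$$\|Q_K-Q^*\|_\infty\le L^{|\mathcal S|}(\gamma\Lambda)^K\|Q_0-Q^*\|_\infty,\qquad L=\frac4{(1-\gamma)^2\sqrt{\mu_{\min}}}.$$
*Consequently, (9) holds with $\|Q_0-Q^*\|_{\mathcal D}$ replaced by $L^{|\mathcal S|}\|Q_0-Q^*\|_\infty$.*

The proof is in Appendix C.

### 3.5 Comparison between SAERA and SAERT

SAERA allows continuous states, and its bound does not depend on the dimension of the class. It does require an accurate anchor.

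SAERT finds its own anchors. When $\gamma\Lambda<1$, the extra factor in its bound amounts to $|\mathcal S|\log L/\log\frac1{\gamma\Lambda}$ additional iterations, whatever the desired accuracy. Its second step is a nonconvex feasibility problem, which we do not claim to solve efficiently. Theorem 3 shows that past TD errors contain enough information to reach the rate of the oracle rule.

## 4 Tightness of the Guarantees

The following bound applies to every weight sequence, however it is computed. We set $\Lambda=1$ when $\kappa=\infty$.

**Theorem 4.** *Fix $\gamma\in(0,1)$, $C\ge3$, $\kappa\in[1,\infty]$ and $K\ge1$. There is a two-state instance satisfying Assumption 1, with $|r|\le1$, a one-dimensional linear class containing $Q^*$, and $\|Q_0-Q^*\|_\infty=1$, on which*
$$\mathrm{Regret}(\pi_K)\ge\frac{\min\{1,(\gamma\Lambda)^K\}}{4\Lambda\sqrt{K+1}}$$
*for all $w_1,\dots,w_K\in\mathcal W_\kappa$ and all $\beta\in(0,\infty]$.*

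*If $\gamma\Lambda\ge1$, there is a single such instance on which no weight sequence makes $Q_k$ converge to $Q^*$. If $\gamma\Lambda>1$, it can be chosen so that every sequence diverges and has regret bounded away from zero.*

The proof is in Appendix D. Combining Theorems 2 and 4 has three consequences.

**The optimal exponent.** Let $R_K$ be the supremum of the optimal $K$-step greedy regret over instances with Assumption 1, $Q^*\in\mathcal Q$ and $\|Q_0-Q^*\|_\infty\le1$. For $C\ge3$ and $\gamma\Lambda\le1$,
$$\frac{(\gamma\Lambda)^K}{4\Lambda\sqrt{K+1}}\le R_K\le\frac{2(\gamma\Lambda)^K}{1-\gamma},\qquad\text{so}\qquad\lim_{K\to\infty}R_K^{1/K}=\gamma\Lambda.$$
For $\kappa=\infty$, the upper bound follows by taking a limit in (9). The exponent for the unrestricted weights of [1] is therefore $\gamma$, that of exact value iteration.

**The necessary range of weights.** For $C\ge3$, prioritization can make every such instance converge if and only if $\gamma\Lambda<1$. This is equivalent to
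$$\kappa>\frac{\gamma^2(C-1)}{4(1-\gamma)}.$$

**The approximation factor.** If $\varepsilon_k\le\varepsilon$, the bound on $\limsup_ke_k$ from the second inequality in (8) tends to $\varepsilon/\sqrt{1-\gamma^2}$ as $\kappa\to\infty$. No weights achieve a smaller constant in general.

To see this, take the one-action cycle $i\mapsto i-1\pmod n$ with zero rewards and uniform $\mu=\rho_0$. Then $\mathcal D=\{\mu\}$. The class $\{Q:Q(0)=\sqrt n\}$ has approximation error $1$. Every positive weight gives $Q_k(i)=\gamma Q_{k-1}(i-1)$ for $i\ne0$. Thus $e_k^2=\sum_{i=0}^{n-1}\gamma^{2i}$ for $k\ge n$, which tends to $1/(1-\gamma^2)$ as $n\to\infty$.

## 5 Conclusion and Future Work

We analyzed the regret minimization problem of [1] without relaxing its objective. Its optimality condition depends on sign agreement, and an explicit rule of that form attains the optimal worst-case exponent.

Three questions remain. The first is whether the delay of SAERT can be made polynomial in the dimension of the class, with efficient computation. The second is how far the regret bound extends to nonconvex classes and continuous actions. The third is a finite-sample version. For a sample bound independent of the number of states, this will require more than realizability and concentrability [20].

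## A Proof of Theorem 1

We use two standard facts.

**Lemma 1 (Performance difference [21]).** *For any policies $\pi$ and $\pi'$,*
$$\eta(\pi')-\eta(\pi)=\frac1{1-\gamma}\mathbb E_{d^{\pi'}}[A^\pi].$$

**Lemma 2 (Policy gradient [22]).** *For $\pi_\theta\propto\exp(\beta\phi^\top\theta)$ with bounded $\phi$ and finite $\beta$,*
$$\nabla_\theta\,\eta(\pi_\theta)=\frac\beta{1-\gamma}\mathbb E_{d^{\pi_\theta}}[A^{\pi_\theta}\phi].$$

*Proof.* Since $\sum_a\pi_\theta A^{\pi_\theta}=0$, Taylor expansion gives, uniformly in $s$,
$$\sum_a\pi_{\theta+h}A^{\pi_\theta}=\beta h^\top\sum_a\pi_\theta A^{\pi_\theta}\phi+O(|h|^2).$$
The occupancies of the two policies differ by $O(|h|)$ in total variation. Now apply Lemma 1. ∎

**Proof of Theorem 1.** Put $y=\mathcal B^*Q_{k-1}$, which is bounded. Define $\Sigma_w=\mathbb E_\mu[w\phi\phi^\top]$ and $b_w=\mathbb E_\mu[w\phi y]$. The fit has parameter $\theta(w)=\Sigma_w^{-1}b_w$.

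**Step 1: Existence.** The set $\mathcal W_\kappa$ is weakly compact in $L^2(\mu)$, and $w\mapsto(\Sigma_w,b_w)$ is weakly continuous. Since $\Sigma_w\succeq\Sigma_1\succ0$, the regret is weakly continuous in $w$ and attains its minimum.

**Step 2: The optimality condition.** Let $w_k$ be optimal and $v\in\mathcal W_\kappa$. Differentiating $\Sigma_w\theta(w)=b_w$ along $w=w_k+t(v-w_k)$ gives
$$\frac{d\theta}{dt}\Big|_{t=0}=\Sigma_{w_k}^{-1}\mathbb E_\mu[(v-w_k)\phi\,\delta_k].$$
By Lemma 2 and optimality,
$$0\ge\frac{d\eta}{dt}\Big|_{t=0^+}=\frac\beta{1-\gamma}\mathbb E_\mu[(v-w_k)G_k\delta_k].$$
Choose $v=\kappa$ where $G_k\delta_k>0$ and $v=1$ elsewhere. The integrand is then nonnegative, so it vanishes almost everywhere. This is (4).

**Step 3: Unrestricted weights.** For $w\in\mathcal W_\infty$, uniqueness of the fit means $\Sigma_w\succ0$. Let $w^{(n)}$ be $w$ clipped to $[1/n,n]$. Then $nw^{(n)}\in\mathcal W_{n^2}$ and $w^{(n)}\le w+1$. Dominated convergence gives $\theta(w^{(n)})\to\theta(w)$, so the regrets converge. The sets $\mathcal W_\kappa$ increase with $\kappa$, which proves the last claim. ∎

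## B Proof of Theorem 2

Lemma 3 constructs the weights. Lemma 4 shows that their fit satisfies one inequality for all weights at once. Lemmas 5 and 6 turn that inequality into a regret bound.

**Lemma 3.** *Theorem 2(a) holds.*

*Proof.* Fix a state-action pair. Let $I$ be the interval between $H$ and $y$ there, and let $\ell(q)$ be the integrand of (6).

The function $\ell(q)-\frac12(q-y)^2$ is continuous, vanishes on $I$, and has derivative $(\kappa-1)(q-y)$ outside $I$. Since $y\in I$, its derivative is nondecreasing. Thus $\ell$ is $1$-strongly convex, and
$$\partial\ell(q)=\{w(q-y):w\in W(q)\},\qquad W(q)=\begin{cases}\{\kappa\}&\text{if }(q-H)(q-y)>0,\\ \{1\}&\text{if }(q-H)(q-y)<0,\\ [1,\kappa]&\text{otherwise.}\end{cases}\tag{10}$$

Also $0\le\ell(q)\le\frac\kappa2(q-y)^2$. So $F$ is strongly convex and bounded on bounded sets, hence continuous. It has a unique minimizer over $\mathcal Q$.

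A function $g\in L^2(\mu)$ lies in $\partial F(Q)$ exactly when $g\in\partial\ell(Q)$ almost everywhere. One direction follows by integration. For the other, test the subgradient inequality on $Q+t\mathbf 1_E$ for all rational $t$ and measurable $E$.

A continuous convex functional is minimized over a closed convex set $\mathcal Q$ at $Q$ exactly when some $g\in\partial F(Q)$ satisfies $\mathbb E_\mu[g(Q'-Q)]\ge0$ for all $Q'\in\mathcal Q$ [23]. Given such a $g$, set $w=g/(Q-y)$ where $Q\ne y$, and $w=1$ elsewhere. By (10), $w$ lies in $\mathcal W_\kappa$ and satisfies (5), and $g=w(Q-y)$. By (1), $Q=\Pi_wy$.

Conversely, any sign-agreement weight provides such a subgradient $g=w(Q-y)$. Its fit is therefore the minimizer of $F$. ∎

**Lemma 4.** *Let $Q=\mathsf S(H,y)$ and $h=(Q-H)(Q-y)$. Then $\mathbb E_\mu[vh]\le0$ for every $v\in\mathcal W_\kappa$.*

*Proof.* Let $w$ be a sign-agreement weight. Taking $Q'=H$ in (1) gives $\mathbb E_\mu[wh]\le0$. By (5), $vh\le wh$ almost everywhere. ∎

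**Lemma 5.** *Let $Q=\mathsf S(H,y)$, $m=(H+y)/2$ and $u=y-H$. Every distribution $\nu\le C\mu$ satisfies*
$$4\|Q-m\|_\nu^2\le\Big(1-\frac1\kappa\Big)\|u\|_\nu^2+\frac C\kappa\|u\|_\mu^2.\tag{11}$$

*Proof.* Apply Lemma 4 to $v=1+\frac{\kappa-1}C\frac{d\nu}{d\mu}\in\mathcal W_\kappa$. Multiplying by $C$ gives
$$\kappa\int h\,d\nu+\int h\,d(C\mu-\nu)\le0.$$
The measure $C\mu-\nu$ is nonnegative, and $h=(Q-m)^2-u^2/4\ge-u^2/4$. Therefore
$$\kappa\Big(\|Q-m\|_\nu^2-\tfrac14\|u\|_\nu^2\Big)\le\tfrac14\big(C\|u\|_\mu^2-\|u\|_\nu^2\big).$$
Rearranging proves (11). ∎

The next lemma is standard; compare [11]. Assumption 1 ensures that $\mathcal B^*Q$, as an element of $L^2(\mu)$, and the regret do not depend on the version of $Q$ chosen.

**Lemma 6.** *Under Assumption 1, let $Q\in L^2(\mu)$ have policy $\pi$. Then*
$$\|\mathcal B^*Q-Q^*\|_{\mathcal D}\le\gamma\|Q-Q^*\|_{\mathcal D},\qquad\mathrm{Regret}(\pi)\le\frac{2\|Q-Q^*\|_{\mathcal D}+\beta^{-1}\log|\mathcal A|}{1-\gamma}.$$

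*Proof.* Let $\tilde\pi$ select an action maximizing $|Q-Q^*|$ in each state. Then
$$|\mathcal B^*Q-Q^*|(s,a)\le\gamma\,\mathbb E_{s'}|Q-Q^*|(s',\tilde\pi(s')).$$
Jensen's inequality gives $\|\mathcal B^*Q-Q^*\|_\nu\le\gamma\|Q-Q^*\|_{\nu P^{\tilde\pi}}$. This proves the first claim.

Write $Q(s,\pi)$ for the average of $Q(s,\cdot)$ under $\pi$. Lemma 1 gives
$$\mathrm{Regret}(\pi)=\sum_{t\ge0}\gamma^t\,\mathbb E_\pi[Q^*(s_t,\pi^*)-Q^*(s_t,\pi)].$$
The expression in brackets equals
$$(Q^*-Q)(s_t,\pi^*)+(Q-Q^*)(s_t,\pi)+[Q(s_t,\pi^*)-Q(s_t,\pi)].$$
Each of the first two terms has expectation at most $\|Q-Q^*\|_{\mathcal D}$. The last is nonpositive for greedy $\pi$. For finite $\beta$, it is at most $\beta^{-1}\log|\mathcal A|$, because
$$\max_aQ(s,a)\le\beta^{-1}\log\sum_ae^{\beta Q(s,a)}=Q(s,\pi)+\beta^{-1}\mathrm{Ent}(\pi(\cdot|s)),$$
where $\mathrm{Ent}$ is the Shannon entropy. ∎

**Proof of Theorem 2.** Part (a) is Lemma 3.

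For (b), $Q-H$ is a direction of the affine class, so $\mathbb E_\mu[v(\Pi_vy-y)(Q-H)]=0$. Subtracting this from the inequality of Lemma 4 gives
$$\mathbb E_\mu[v(Q-\Pi_vy)(Q-H)]\le0.$$
Expanding $\|(\Pi_vy-Q)+(Q-H)\|_{v\mu}^2$ now gives (7).

For (c), put $y=\mathcal B^*Q_{k-1}$, $\xi=H_k-Q^*$ and $\chi=y-Q^*$. Lemma 6 gives $\|\chi\|_{\mathcal D}\le\gamma e_{k-1}$. In the notation of Lemma 5,
$$u=\chi-\xi,\qquad Q_k-Q^*=(Q_k-m)+\tfrac12(\chi+\xi).$$
Since $\mu\in\mathcal D$, (11) implies $\|Q_k-m\|_{\mathcal D}\le\frac12\sqrt{1+(C-1)/\kappa}\,\|u\|_{\mathcal D}$. The triangle inequality gives the first bound in (8).

For the second bound, fix $\nu\in\mathcal D$. By (11) and the parallelogram law,
$$\begin{aligned}\|Q_k-Q^*\|_\nu^2&\le2\|Q_k-m\|_\nu^2+\tfrac12\|\chi+\xi\|_\nu^2\\&\le\tfrac12\|\chi-\xi\|_\nu^2+\tfrac12\|\chi+\xi\|_\nu^2+\tfrac C{2\kappa}\|\chi-\xi\|_\mu^2\\&\le(1+C/\kappa)\big(\|\chi\|_{\mathcal D}^2+\|\xi\|_{\mathcal D}^2\big).\end{aligned}$$
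The regret bounds follow from Lemma 6. ∎

## C Proof of Theorem 3

Call a maximal block of consecutive iterations with the same candidate a *phase*.

**Lemma 7.** *There are at most $|\mathcal S|$ phases.*

*Proof.* Regard $V_j=\max_aQ_j(\cdot,a)$ as a point of $\mathbb R^{\mathcal S}/\mathbb R\mathbf 1$. For a candidate with rewards $\hat r$ and transitions $\hat T$, the prediction error is the affine map
$$V\mapsto\hat r-r+\gamma(\hat T-T)V.$$
It is well defined on the quotient because both kernels are stochastic.

At the start of iteration $k\ge2$, this map vanishes at $V_0,\dots,V_{k-2}$. The candidate is therefore replaced only if $V_{k-1}$ lies outside their affine hull. The dimension of that hull starts at $0$ and cannot exceed $|\mathcal S|-1$. ∎

**Proof of Theorem 3.** All unmarked norms in this proof are sup norms. Consider a phase consisting of iterations $i+1,\dots,j$, cutting the last phase at $K$. Let its candidate have Bellman operator $\hat{\mathcal B}$ and optimal Q function $H$.

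For $i\le l<j$, we have $\hat{\mathcal B}Q_l=\mathcal B^*Q_l$. So the iterates in this phase are those of SAERA in the candidate MDP with its exact anchor. The candidate's $\mathcal D$-norm lies between $\sqrt{\mu_{\min}}\|\cdot\|$ and $\|\cdot\|$. Theorem 2(c) gives
$$\|Q_l-H\|\le\mu_{\min}^{-1/2}(\gamma\Lambda)^{l-i}\|Q_i-H\|,\qquad i\le l\le j.\tag{12}$$

For $i\le l<j$, the two operators are $\gamma$-contractions that agree at $Q_l$. Hence
$$\|H-Q^*\|\le\gamma\|Q_l-H\|+\gamma\|Q_l-Q^*\|.$$
Applying the triangle inequality to either term on the right yields
$$\|H-Q^*\|\le\frac{2\gamma}{1-\gamma}\min\{\|Q_l-H\|,\|Q_l-Q^*\|\}.\tag{13}$$

At $l=i$, this gives $\|Q_i-H\|\le\frac{1+\gamma}{1-\gamma}\|Q_i-Q^*\|$. Using (13) at $l=j-1$, then (12) and $\Lambda\ge1$, we obtain
$$\begin{aligned}\|Q_j-Q^*\|&\le\|Q_j-H\|+\frac{2\gamma}{1-\gamma}\|Q_{j-1}-H\|\\&\le\frac{(3-\gamma)(1+\gamma)}{(1-\gamma)^2\sqrt{\mu_{\min}}}(\gamma\Lambda)^{j-i}\|Q_i-Q^*\|\\&\le L(\gamma\Lambda)^{j-i}\|Q_i-Q^*\|.\end{aligned}$$
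Chain these bounds over the phases and apply Lemma 7. Lemma 6 then gives the regret bound. ∎

## D Proofs of Proposition 1 and Theorem 4

Both proofs use the same construction. The initial state $s_0$ has actions $a_+$ and $a_-$, with features $0<\phi_-\le\phi_+\le1$. Every other state has one action and feature $1$. All transitions lead to a fixed distribution on those other states. The class is $\{\theta\phi:\theta\in\mathbb R\}$, and the reward is $r=b(\gamma-\phi)$ for some $b>0$.

**Lemma 8.** *In this construction, $Q^*=-b\phi$. Write $Q_k=(z_k-b)\phi$. Then*
$$z_k=\gamma z_{k-1}\frac{\mathbb E_\mu[w_k\phi]}{\mathbb E_\mu[w_k\phi^2]},\qquad\mathrm{Regret}(\pi)=b(\phi_+-\phi_-)\,\pi(a_+|s_0).$$

*Proof.* We have $\mathcal B^*(\theta\phi)=-b\phi+\gamma(\theta+b)$. This identifies $Q^*$ and shows that $\mathcal B^*Q_{k-1}-Q^*$ is the constant $\gamma z_{k-1}$. The normal equation gives the recursion. The only decision is at $s_0$, which gives the regret. ∎

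**Proof of Proposition 1.** Let the other states form the interval $[0,1]$, with uniform transitions. Every return probability is then zero. Set
$$\gamma=0.9,\qquad b=400,\qquad\phi_+=\tfrac12,\qquad\phi_-=\tfrac14.$$
Let $\mu$ give mass $0.05$ to each action at $s_0$ and spread the rest uniformly over $[0,1]$. Then $z_0=400$ and
$$\mathrm{Regret}(\pi_k)=\frac{100}{1+e^{-(z_k-400)/4}}.$$

Uniform replay multiplies $z_k$ at each step by $0.9\cdot0.9375/0.915625<0.922$. So $z_k\to0$, and $z_k-400<-31$ for $k\ge1$. The regret is below $100e^{-7.75}<0.05$.

Now use (3), and suppose $u=\gamma z_{k-1}\ge360$. By Lemma 8, any fit has $z=z_k\in[u,4u]$. The normal equation is
$$0.9\,e^{-z}(z-u)^2=\sum_{i\in\{+,-\}}c_i\phi_ie^{-\phi_iz}\,|u-\phi_iz|\,(u-\phi_iz),\tag{14}$$
where $c_i=0.1\,\pi_k(a_i|s_0)(2-\pi_k(a_i|s_0))$. In particular, $c_++c_-\ge0.1$.

Both sides of (14) are continuous in $z$. The left side is smaller at $z=u$ and larger at $z=4u$, so a solution exists.

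Suppose a solution had $z\le1.5u$. The left side would be at most $0.225\,u^2e^{-z}$, and the right side at least $u^2e^{-z/2}/640$. This forces $e^{z/2}\le144$, contradicting $z\ge360$.

Thus $z_k>1.35z_{k-1}$ at every step, by induction. The sequence diverges, and $z_k-400>140$ for all $k\ge1$. Its regret exceeds $99$. ∎

**Proof of Theorem 4.** Use one absorbing state $s_1$ besides $s_0$. Set
$$\mu(s_1)=\frac1C,\qquad\mu(s_0,a_\pm)=\frac{C-1}{2C}.$$
Since $C\ge3$, every pair has mass at least $1/C$, so Assumption 1 holds. Put $t=(C-1)/\kappa$. For $\zeta\in[0,1)$, define
$$\lambda=\frac{1+\sqrt{1+t(1-\zeta^2)}}2,\qquad\phi_\pm=\frac{1\pm\zeta}{2\lambda}.$$
Then $4\lambda(\lambda-1)=t(1-\zeta^2)$ and $\Lambda\sqrt{1-\zeta^2}\le\lambda\le\Lambda$. Take $z_0=1$ and $b\le1$, so that $\|Q_0-Q^*\|_\infty=1$ and $|r|\le1$.

**Step 1: A bound for all weights.** Both actions at $s_0$ have $\phi(1-\lambda\phi)=(1-\zeta^2)/(4\lambda)$. For finite $\kappa$ and $w\in\mathcal W_\kappa$,
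$$\mathbb E_\mu[w\phi(1-\lambda\phi)]\ge\frac{C-1}C\cdot\frac{1-\zeta^2}{4\lambda}-\frac\kappa C(\lambda-1)=0.$$
For $\kappa=\infty$, we have $\lambda=1$ and the integrand is nonnegative. In both cases, Lemma 8 gives $z_k\ge(\gamma\lambda)^k$.

**Step 2: The regret at iteration $K$.** Choose $\zeta=(K+1)^{-1/2}$ and $b=\frac12\min\{1,(\gamma\Lambda)^K\}$. Then
$$z_K\ge(1+1/K)^{-K/2}(\gamma\Lambda)^K\ge e^{-1/2}(\gamma\Lambda)^K>b.$$
So $Q_K$ prefers $a_+$, and $\pi_K(a_+|s_0)\ge\frac12$. Lemma 8 gives
$$\mathrm{Regret}(\pi_K)\ge\frac{b\zeta}{2\lambda}\ge\frac{\min\{1,(\gamma\Lambda)^K\}}{4\Lambda\sqrt{K+1}}.$$

**Step 3: Failure to converge.** If $\gamma\Lambda\ge1$, take $\zeta=0$ and $b=1$. Then $z_k\ge1$ for all $k$.

If $\gamma\Lambda>1$, take $b=1$ and a fixed $\zeta>0$ small enough that $\gamma\lambda>1$. Then $z_k\to\infty$, and $z_k>b$ for every $k\ge1$. The regret is at least $\zeta/(2\lambda)$ at each of these iterations. ∎
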